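# ADAM-FTRL NEEDS NO FAVORABLE ENVIRONMENT: OPTIMAL NONSMOOTH RATES WITHOUT A STABILIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam-FTRL is vector-form Adam with bias correction, no clipping, and no stabilizer in the denominator. Its optimal guarantee for non-smooth non-convex optimization has so far required piecewise static gradients and a very small signal-to-noise ratio. Without such conditions, the best published complexity for unclipped, undamped Adam is $O(\epsilon^{-13/2})$. We prove that Adam-FTRL finds a $(\lambda,\epsilon)$-stationary point in the optimal $O(\Delta\lambda^{1/2}(G+\sigma)^2\epsilon^{-7/2})$ iterations, up to a lower-order term, assuming only a Lipschitz objective and finite variance. The same run returns an *unaveraged* iterate that is Goldstein stationary. The update is unchanged, and only the output selection is new. The analysis cuts the trajectory by arc length and charges the cuts to the energy that momentum dissipates. With $q\in[2,4]$ gradient moments, it requires $1-\beta_2\le(1-\beta_1)^{1/2+2/q}$, so four moments allow $\beta_1=\beta_2$. For our tuning and output rule, a planar example shows that both the exponent $3/2$ at $q=2$ and the four-moment threshold are sharp.

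## 1 INTRODUCTION

The online-to-nonconvex conversion (Cutkosky et al., 2023) and its discounted forms (Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024) give optimal guarantees for momentum methods on non-smooth objectives. Applied to Adam (Kingma & Ba, 2015), they usually need an added operation, such as clipping, that keeps the increments short.

*The Role of Stochastic Environments in Enabling Adam* (Anonymous), cited below as [SE], leaves the update intact and restricts the environment. Its main result, Theorem 6.1, bounds the stationarity error of Adam-FTRL after $O(\epsilon^{-7/2})$ iterations by
$$(2+4c_0\sqrt{1+2c_1})\,\epsilon .$$
Here $c_0$ measures how often the gradient distribution shifts, and $c_1$ measures its signal-to-noise ratio. At the worst-case value of either constant, the bound is of order $G+\sigma$ or larger. Moreover, the definition of $c_1$ already forces $\|\nabla F(\mathbf x_t)\|\le\sqrt{c_1}\,\epsilon$ at every iterate. The general case is therefore left open.

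Our contributions are as follows.

- *Optimal complexity in every finite-variance environment.* We remove $c_0$, $c_1$, and the static segments. The bound holds with stabilizer zero, and uniformly over stabilizers up to the gradient scale.
- *A guarantee at Adam's own iterates.* We obtain Goldstein stationarity without model averaging, with the optimal leading term $\Delta(G+\sigma)^2\delta^{-1}\epsilon^{-3}$.
- *The role of noise moments.* The number of finite moments determines how close to one we must take $\beta_2$. We prove sharpness at both ends of this trade-off for our tuning and output rule.

### 1.1 RELATED WORK

Ahn et al. (2024) identified Adam with discounted Follow-the-Regularized-Leader (FTRL). Ahn & Cutkosky (2024) proved the optimal rate for a clipped version without bias correction. Xie et al. (2026) allow more general momentum parameters and also treat a variant in which extra damping replaces clipping.

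The closest results keep bias correction and add neither operation. Pang (2026) obtains $O(\epsilon^{-13/2})$ under finite variance for the vector form studied here. Liu (2026) obtains the same exponent for the coordinate-wise form and asks whether $\epsilon^{-7/2}$ is attainable. Both return an exponential moving average of the iterates, and both also treat some infinite-variance noise, which we do not. We answer the vector-form version of Liu's question, using a different output rule.

The orders $\delta^{-1}\epsilon^{-3}$ and $\lambda^{1/2}\epsilon^{-7/2}$ are optimal for stochastic first-order methods (Cutkosky et al., 2023; Zhang & Cutkosky, 2024). Kornowski (2026) proves the same lower bounds for zero-respecting methods with exact gradients.

Several ingredients are borrowed. Averaging gradients over blocks of small diameter comes from Cutkosky et al. (2023), and shifting a grid is a standard device (Hochbaum & Maass, 1985). Our energy is the classical heavy-ball energy, used for Adam by Barakat & Bianchi (2021). Bounding a stability term by a minimum of two quantities follows scale-free online learning (Orabona & Pál, 2018). That rare large gradients can bias Adam goes back to Reddi et al. (2018).

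## 2 PRELIMINARIES

Norms are Euclidean, and $\lesssim$ hides absolute constants.

**Assumption 2.1.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable, and $\Delta:=F(\mathbf x_1)-\inf F<\infty$. For some $q\in[2,4]$ and every $\mathbf x$, the oracle $\mathbf g\leftarrow\mathrm{StoGrad}(\mathbf x)$, called with fresh randomness, satisfies
$$\mathbb E\,\mathbf g=\nabla F(\mathbf x),\qquad \mathbb E\|\mathbf g\|^q\le M^q .$$

In particular, $F$ is $M$-Lipschitz. A $G$-Lipschitz objective with noise variance at most $\sigma^2$, as in [SE], satisfies this assumption with $q=2$ and $M=G+\sigma$.

**Definition 2.2 (Stationarity).** For $\delta,\lambda>0$, set
$$\|\nabla F(\mathbf x)\|_\delta:=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla F(\mathbf w):\|\mathbf w-\mathbf x\|\le\delta\}\big),$$
$$\|\nabla F(\mathbf x)\|^{[\lambda]}:=\inf_{\mathbf w:\ \mathbb E\mathbf w=\mathbf x}\big\{\|\mathbb E\nabla F(\mathbf w)\|+\lambda\mathbb E\|\mathbf w-\mathbf x\|^2\big\}.$$
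A point is $(\delta,\epsilon)$-Goldstein stationary if the first quantity is at most $\epsilon$. It is $(\lambda,\epsilon)$-stationary if the second is.

## 3 BACKGROUND

### 3.1 ADAM-FTRL WITH RANDOM SCALING

Write $\alpha=1-\beta_1$, $\gamma=1-\beta_2$, $A_t=\sum_{k=0}^{t-1}\beta_1^k$, and $B_t=\sum_{k=0}^{t-1}\beta_2^k$. We use the convention $0/0=0$.

> **Algorithm 1: Adam-FTRL.** Input $\mathbf x_1,\beta_1,\beta_2,\eta$, and a stabilizer $\kappa\ge0$. Set $\mathbf P_0=0$ and $V_0=0$. For $t=1,2,\dots$:
>
> 1. Draw $\mathbf g_t\leftarrow\mathrm{StoGrad}(\mathbf x_t)$.
> 2. Set $\mathbf P_t=\beta_1\mathbf P_{t-1}+\mathbf g_t$ and $V_t=\beta_2V_{t-1}+\|\mathbf g_t\|^2$.
> 3. Set $\hat{\mathbf m}_t=\mathbf P_t/A_t$, $\ y_t=\sqrt{V_t/B_t}$, $\ s_t=y_t+\kappa$, and $\mathbf u_t=\hat{\mathbf m}_t/s_t$.
> 4. Set $\mathbf x_{t+1}=\mathbf x_t-\eta\rho_t\mathbf u_t$, with an independent $\rho_t\sim\mathrm{Exp}(1)$.

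Here $\hat{\mathbf m}_t$ and $y_t^2$ are Adam's bias-corrected moments. For $\kappa=0$, this is exactly the iteration of [SE]. Random scaling gives, for fixed $\mathbf x,\mathbf z$, the identity (Zhang & Cutkosky, 2024, Lemma 3.1)
$$\mathbb E[F(\mathbf x+\rho\mathbf z)-F(\mathbf x)]=\mathbb E\langle\nabla F(\mathbf x+\rho\mathbf z),\mathbf z\rangle. \tag{1}$$

Given a radius $\delta>0$ and an accuracy $0<\epsilon\le M/2$, put $\theta=\epsilon/M$ and $\ell=\ln(1/\gamma)$. All our upper bounds use Assumption 2.1 and the conditions
$$0<\gamma\le\alpha\le\theta^2,\qquad \gamma\le\theta^{1+4/q},\qquad \eta=\frac{\alpha\delta}{\theta},\qquad 0\le\kappa\le M,\qquad T\ge\frac{\ell}{\theta^3}. \tag{2}$$

### 3.2 LIMITATIONS OF FIXED WINDOWS

Two obstacles motivate the analysis. First, the discounted conversion averages over about $1/\alpha$ rounds. Adam's normalized step can be of order $\sqrt\alpha$ where noise dominates and of order one elsewhere. A learning rate that keeps every window short is thus too small in noisy regions. We let the window shrink when Adam moves quickly.

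Second, the denominator has no positive lower bound when $\kappa=0$. While it is tiny, rare large gradients can hide a bias that drives Adam uphill. We use a persistently tiny denominator as evidence of stationarity.

### 3.3 PAPER ORGANIZATION

Section 4 bounds stationarity by dissipation, and Section 5 bounds dissipation. Section 6 combines them and discusses sharpness. Proofs are in the appendices.

## 4 CONVERSION WITH ARC-LENGTH SEGMENTS

### 4.1 SEGMENTS AND QUIET ROUNDS

**Definition 4.1 (Segments).** Draw $U$ uniformly from $[0,\delta)$, independently of the run. Give round $t$ the label
$$\Big\lfloor \delta^{-1}\Big(U+\sum_{j<t}\|\mathbf x_{j+1}-\mathbf x_j\|\Big)\Big\rfloor .$$
Let $\Pi_S$ be the partition of $[S]$ into intervals of equal label.

The iterates of one segment lie within distance $\delta$ of each other. Their gradients may differ arbitrarily.

**Definition 4.2 (Quiet rounds).** Let $n_0=\lceil6\ell/\theta^2\rceil$. The set of quiet rounds is
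$$Q=\{t:\ n_0\le t\le T,\ s_t\le\epsilon\}.$$

**Lemma 4.3.** *Let $N_t=B_t^{-1}\sum_{j\le t}\beta_2^{t-j}\|\nabla F(\mathbf x_j)\|$. For every $t$,*
$$\mathbb P(t\in Q,\ N_t>5\epsilon)\lesssim\gamma^3 .$$

> **Algorithm 2: Output selection.**
>
> - If $|Q|\le\gamma^2T$, draw $\tau$ uniformly from $[T]$ and let $I\in\Pi_T$ be its segment.
> - Otherwise, draw $t$ uniformly from $Q$. Draw $\tau\in[t]$ with probability $\beta_2^{t-\tau}/B_t$, and let $I=\{\tau\}$.
>
> Return the iterate $\mathbf x_\tau$ and the local mean $\bar{\mathbf x}=|I|^{-1}\sum_{j\in I}\mathbf x_j$.

This rule makes no oracle calls and does not affect the trajectory.

### 4.2 FROM DISSIPATION TO STATIONARITY

Define
$$h_t=A_ts_t,\qquad D_t=\frac{\|\hat{\mathbf m}_t\|^2}{s_t},\qquad K_t=\frac{\|\mathbf P_t\|^2}{2h_t}=\frac{A_tD_t}{2}.$$
We call $D_t$ the dissipation and $K_t$ the kinetic energy. A *stopping time* is a random $S\in[T]$ for which $\{S\le t\}$ is determined by $\mathbf g_1,\dots,\mathbf g_t$. For such $S$, put
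$$\mathcal D_S=\mathbb E\Big[K_S+\sum_{t<S}D_t\Big].$$

**Theorem 4.4 (Arc-length conversion).** *For every stopping time $S$,*
$$\mathbb E\sum_{I\in\Pi_S}\Big\|\sum_{t\in I}\nabla F(\mathbf x_t)\Big\|\lesssim\theta MT+\frac{\mathcal D_S}{\theta}.$$

The proof is in Appendix A.2. A cut after round $t$ has probability at most proportional to $\|\mathbf u_t\|$, and its cost is proportional to $\|\hat{\mathbf m}_t\|$. The product of these norms is exactly $D_t$, so the increments need not be uniformly short.

## 5 DISSIPATION OF ADAM-FTRL

For $t\ge2$, call round $t$ a *spike* if $s_t>2s_{t-1}$, and let $J_t$ be its indicator. Put
$$R_t=\min\big\{\|\mathbf u_{t-1}\|\|\mathbf g_t\|,\ \|\mathbf g_t\|^2/h_{t-1}\big\},$$
with $R_t=0$ if $s_{t-1}=0$. Set $J_1=R_1=K_0=D_0=y_0=0$ and $\mathbf u_0=0$.

**Lemma 5.1 (Energy inequality).** *On every run and for every $t\ge1$,*
$$K_t-K_{t-1}+\frac{D_{t-1}}{16}\le\langle\mathbf g_t,\mathbf u_{t-1}\rangle+\frac{5\|\mathbf g_t\|^2}{A_ty_t}+J_tR_t .$$

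**Theorem 5.2 (Dissipation bound).** *Let $S$ be the first $t$ with $|Q\cap[t]|>\gamma^2T$, or $T$ if there is none. Then*
$$\mathcal D_S\lesssim\frac{\Delta}{\eta}+\theta^2MT .$$

Both proofs are in Appendix A.3.

## 6 OPTIMIZATION GUARANTEE OF ADAM-FTRL

### 6.1 CONVERGENCE BEHAVIOR

**Theorem 6.1.** *Suppose Assumption 2.1 and (2) hold, and $T\ge\Delta/(\alpha\delta\epsilon)$. There is an absolute constant $C$ such that Algorithms 1 and 2 satisfy*
$$\mathbb E\|\nabla F(\mathbf x_\tau)\|_\delta\le C\epsilon,\qquad 
\mathbb E\|\nabla F(\bar{\mathbf x})\|^{[\lambda]}\le C\epsilon+\lambda\delta^2\quad\text{for all }\lambda>0 .$$

The proof is in Appendix A.4. Taking $\alpha=\theta^2$ gives the following.

**Corollary 6.2.** *Let $\beta_1=1-\theta^2$, $\beta_2=1-\theta^{1+4/q}$, $\eta=\theta\delta$, and $0\le\kappa\le M$. Then $\mathbb E\|\nabla F(\mathbf x_\tau)\|_\delta\lesssim\epsilon$ after*
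$$T=O\Big(\frac{\Delta M^2}{\delta\epsilon^3}+\frac{M^3}{\epsilon^3}\ln\frac M\epsilon\Big)$$
*iterations. With $\delta=\sqrt{\epsilon/\lambda}$, we have $\mathbb E\|\nabla F(\bar{\mathbf x})\|^{[\lambda]}\lesssim\epsilon$ after*
$$T=O\Big(\frac{\Delta\lambda^{1/2}M^2}{\epsilon^{7/2}}+\frac{M^3}{\epsilon^3}\ln\frac M\epsilon\Big).$$

### 6.2 INTERPRETATION AND SHARPNESS

For fixed $\Delta,\lambda,M>0$, the second bound matches the lower bound as $\epsilon\to0$, with no logarithmic loss. The first has the optimal order when $\Delta\ge\delta M\ln(M/\epsilon)$.

- **Finite variance.** Take $q=2$, $M=G+\sigma$, and $\kappa=0$. The algorithm and $\beta_1$ are those of [SE], while $\eta$ is larger and $1-\beta_2=(1-\beta_1)^{3/2}$. Neither $c_0$ nor $c_1$ appears.
- **Four moments.** At $q=4$, condition (2) allows every $\beta_2\in[\beta_1,1)$. This includes the range $\beta_1\le\beta_2\le\sqrt{\beta_1}$ used in [SE].
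- **Scale invariance.** With $\kappa=0$, multiplying the objective and the oracle by a positive constant leaves the trajectory unchanged. Only the quiet test uses an absolute gradient scale.

The condition on $\beta_2$ cannot be dropped from Theorem 6.1.

**Theorem 6.3.** *Fix $q\in[2,4)$, $\ 2\le r<\frac{3q}{2q-2}$, $\ H\ge2$, and $N>3$. Take*
$$M=\delta=1,\qquad \epsilon=\eta=\theta,\qquad \kappa=0,\qquad \alpha=\theta^2,\qquad \theta^r/2\le\gamma\le\theta^r .$$
*For all sufficiently small $\theta$, there are a smooth convex $F:\mathbb R^2\to\mathbb R$ and an oracle satisfying Assumption 2.1 with $\Delta=0$ such that no round is quiet and, for every $T\in[\theta^{-3},\theta^{-N}]$,*
$$\mathbb E\|\nabla F(\mathbf x_\tau)\|_\delta\ge H\epsilon/32 .$$

The proof is in Appendix B. Since $H$ is arbitrary, the case $q=2$ shows that $\gamma\le\theta^3$ cannot be relaxed to $\gamma\le\theta^r$ with $r<3$. The case $r=2$ shows that, at this tuning, the conclusion of Theorem 6.1 for $\beta_1\le\beta_2\le\sqrt{\beta_1}$ holds at $q=4$ and fails for every $q\in[2,4)$.

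## 7 DISCUSSION

Adam-FTRL attains the optimal complexity without slow drift, a small signal-to-noise ratio, or a stabilizer. Several limitations remain.

- **Vector form.** The identity $\|\mathbf u_t\|\|\hat{\mathbf m}_t\|=D_t$ uses a scalar denominator. We do not settle the coordinate-wise case.
- **Random scaling and output.** We retain the exponential scaling used in [SE]. We make no claim for its exponential moving average output.
- **Scope of sharpness.** Theorem 6.3 concerns our tuning and output rule. For $2<q<4$, a gap remains between the exponents $3q/(2q-2)$ and $1+4/q$.

## REFERENCES

K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. arXiv:2405.18199, 2024.

K. Ahn, Z. Zhang, Y. Kook, and Y. Dai. Understanding Adam optimizer via online learning of updates: Adam is FTRL in disguise. arXiv:2402.01567, 2024.

Anonymous. The role of stochastic environments in enabling Adam. Manuscript under review. [SE]

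A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 2021.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

D. Lépingle. Une inégalité de martingales. *Séminaire de Probabilités XII*, 1978.

Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

C. Marinelli and M. Röckner. On the maximal inequalities of Burkholder, Davis and Gundy. *Expositiones Mathematicae*, 2016.

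F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018.

Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

Y.-F. Xie, Y.-J. Zhang, P. Zhao, and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

## A APPENDIX

### A.1 AUXILIARY FACTS

Let $\mathbb E_t$ denote expectation given $U$ and $(\mathbf g_j,\rho_j)_{j<t}$. These variables determine $\mathbf x_t$, the label of round $t$, and the event $\{t\le S\}$. Also, $\mathbb E_t\mathbf g_t=\nabla F(\mathbf x_t)$.

We use two classical inequalities for finite sequences.

- **Davis** (Hilbert-space form; see Marinelli & Röckner, 2016). Martingale differences $\mathbf d_t$ satisfy $\mathbb E\|\sum_t\mathbf d_t\|\lesssim\mathbb E(\sum_t\|\mathbf d_t\|^2)^{1/2}$, with a constant independent of dimension.
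- **Lépingle (1978).** Nonnegative integrable $X_t$ adapted to a filtration $(\mathcal F_t)$ satisfy $\mathbb E(\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]^2)^{1/2}\le2\,\mathbb E(\sum_tX_t^2)^{1/2}$.

The sequences $A_t,B_t$ are increasing, with $1\le A_t\le\min\{B_t,1/\alpha\}$ and $B_t\le\min\{t,1/\gamma\}$. From $(1-a)^t\le1/(1+at)$ for $a\in[0,1]$,
$$1/A_t\le\alpha+1/t,\qquad 1/B_t\le\gamma+1/t. \tag{3}$$
Since $\ell\ge2\ln(1/\theta)$, condition (2) gives $1+\ln T\le\theta^3T+3\ln(1/\theta)\le3\theta^3T$. Hence
$$\sum_{t\le T}\frac1{A_t}\le4\theta^2T,\qquad \sum_{t\le T}\frac1{B_t}\le4\theta^{1+4/q}T\le4\theta^2T. \tag{4}$$

The second moment obeys
$$y_t^2=(1-1/B_t)\,y_{t-1}^2+\|\mathbf g_t\|^2/B_t. \tag{5}$$
Thus $\mathbb Ey_t^2\le M^2$, $\mathbb Es_t\le2M$, and $y_t\ge\sqrt{1-1/B_t}\,y_{t-1}$. For $t\ge2$, the last inequality also holds with $s$ in place of $y$.

Jensen's inequality and $\beta_1\le\beta_2$ give $\|\hat{\mathbf m}_t\|^2\le V_t/A_t$. Therefore
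$$\|\mathbf u_t\|^2\le B_t/A_t\le\min\{1/\gamma,\ 1+\theta^2B_t\}. \tag{6}$$
In particular, $D_t=s_t\|\mathbf u_t\|^2$ and $K_t$ are integrable.

By (5) and $y_{j-1}^2/y_j\ge2y_{j-1}-y_j$,
$$\|\mathbf g_j\|^2/y_j\le y_j+2(B_j-1)(y_j-y_{j-1}).$$
If $y_j=0$, both sides vanish. Summation by parts bounds the sum over $j\le t$ by $\sum_{j\le t}y_j+2ty_t$. Consequently,
$$\mathbb E\sum_{j\le t}\|\mathbf g_j\|^2/y_j\le3Mt. \tag{7}$$

### A.2 PROOFS FOR SECTION 4

**Proof of Lemma 4.3.** Fix $t\ge n_0$. Put $\Lambda=M\theta^{-1/(q-1)}$ and
$$X_j=\beta_2^{t-j}\min\{\|\mathbf g_j\|/\Lambda,\,1\}\in[0,1],\qquad j\le t .$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\sum_{j\le t}\big(\tfrac12\mathbb E_jX_j-X_j\big)\le1 .$$

We have $\mathbb E_j(\|\mathbf g_j\|-\Lambda)_+\le M^q/\Lambda^{q-1}=\epsilon$, so $\sum_j\mathbb E_jX_j\ge B_t(N_t-\epsilon)/\Lambda$. If $t\in Q$, Cauchy–Schwarz gives $\sum_jX_j\le B_ty_t/\Lambda\le B_t\epsilon/\Lambda$. On the event in the lemma, the exponent therefore exceeds $B_t\epsilon/\Lambda$. By Markov's inequality, the event has probability at most
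$$\exp\big(-B_t\theta^{q/(q-1)}\big).$$

Now $\theta^{q/(q-1)}\ge\theta^2$. Also $\theta^{q/(q-1)}\ge\gamma^{2/3}$, because $\frac q{q-1}\le\frac23(1+\frac4q)$ is equivalent to $(q-2)(q-4)\le0$. By (3), $B_t\ge\frac12\min\{t,1/\gamma\}$. The probability is thus at most
$$\max\{e^{-3\ell},\ \exp(-\gamma^{-1/3}/2)\}\lesssim\gamma^3.\qquad\square$$

**Proof of Theorem 4.4.** Let $C_t$ indicate that rounds $t$ and $t+1$ have different labels. Given the run, this has probability at most $\eta\rho_t\|\mathbf u_t\|/\delta$. Hence, for any $X_t\ge0$ determined by $\mathbf g_1,\dots,\mathbf g_t$,
$$\mathbb E\sum_{t<S}C_tX_t\le\frac\alpha\theta\,\mathbb E\sum_{t<S}\|\mathbf u_t\|X_t. \tag{8}$$
Since $\|\hat{\mathbf m}_t\|=\sqrt{D_ts_t}\le D_t/\theta+\theta s_t$, we also have
$$\mathbb E\sum_{t<S}\|\hat{\mathbf m}_t\|\le\mathcal D_S/\theta+2\theta MT. \tag{9}$$

*Part 1: observed gradients.* On a segment $[a,b]$,
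$$\sum_{t=a}^b\mathbf g_t=\mathbf P_b-\mathbf P_{a-1}+\alpha\sum_{t=a}^b\mathbf P_{t-1}.$$
Using $\|\mathbf P_t\|\le\|\hat{\mathbf m}_t\|/\alpha$, we obtain
$$\sum_{I\in\Pi_S}\Big\|\sum_{t\in I}\mathbf g_t\Big\|\le\frac2\alpha\sum_{t<S}C_t\|\hat{\mathbf m}_t\|+\sum_{t<S}\|\hat{\mathbf m}_t\|+\|\mathbf P_S\|.$$
By (8), the first term has expectation at most $2\mathcal D_S/\theta$. The second is bounded by (9). For the third,
$$\|\mathbf P_S\|=\sqrt{2K_Sh_S}\le K_S/\theta+\theta h_S,\qquad h_S\le\Big(T\sum_{t\le T}\|\mathbf g_t\|^2\Big)^{1/2}+T\kappa .$$
Thus $\mathbb Eh_S\le2MT$, and
$$\mathbb E\sum_{I\in\Pi_S}\Big\|\sum_{t\in I}\mathbf g_t\Big\|\lesssim\mathcal D_S/\theta+\theta MT. \tag{10}$$

*Part 2: noise.* For each label $k$, the indicator that $t\le S$ and round $t$ has label $k$ is known before $\mathbf g_t$ is drawn. Apply Davis's inequality to this indicator times $\mathbf g_t-\nabla F(\mathbf x_t)$. Then use the triangle inequality, $\|\nabla F(\mathbf x_t)\|\le\mathbb E_t\|\mathbf g_t\|$, and Lépingle's inequality. Summing over $k$ gives
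$$\begin{aligned}
\mathbb E\sum_{I\in\Pi_S}\Big\|\sum_{t\in I}(\mathbf g_t-\nabla F(\mathbf x_t))\Big\|
&\lesssim\mathbb E\sum_{I\in\Pi_S}\Big(\sum_{t\in I}\|\mathbf g_t\|^2\Big)^{1/2}\\
&\le\frac1\theta\,\mathbb E\sum_{I\in\Pi_S}\max_{t\in I}y_t+\theta\,\mathbb E\sum_{t\le T}\frac{\|\mathbf g_t\|^2}{y_t}.
\end{aligned}\tag{11}$$
The last term is at most $3\theta MT$ by (7).

By (5), $y_{j-1}-y_j\le y_{j-1}/B_j$. Comparing each maximum with the value at the end of its segment yields
$$\sum_{I\in\Pi_S}\max_{t\in I}y_t\le\sum_{t<S}C_ty_t+y_S+\sum_{j\le T}\frac{y_{j-1}}{B_j}.$$
For the first term, use (8), $\alpha/\theta\le\theta$, $\|\mathbf u_t\|y_t\le\|\hat{\mathbf m}_t\|$, and (9). Its expectation is at most $\mathcal D_S+2\theta^2MT$.

Next, (5) gives $y_S^2\le\sum_{j\le T}\|\mathbf g_j\|^2/B_j$. Since $\sum_j1/B_j\ge1$, each of the other two terms has expectation at most $M\sum_j1/B_j\le4\theta^2MT$.

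Thus (11) is $\lesssim\mathcal D_S/\theta+\theta MT$. Adding (10) proves the theorem. $\square$

### A.3 PROOFS FOR SECTION 5

**Proof of Lemma 5.1.** If $t=1$ or $s_{t-1}=0$, then $\mathbf P_{t-1}=0$ and $K_t=\|\mathbf g_t\|^2/(2h_t)$, so the claim holds.

Otherwise, let $r=\beta_1h_{t-1}/h_t$. By (5) and $A_t\le B_t$,
$$0\le r=\Big(1-\frac1{A_t}\Big)\frac{s_{t-1}}{s_t}\le\sqrt{1-\frac1{A_t}} .$$
Since $A_t\le2A_{t-1}$, it follows that $1/(4A_{t-1})\le1-r\le1$.

Expanding $\mathbf P_t=\beta_1h_{t-1}\mathbf u_{t-1}+\mathbf g_t$ gives
$$K_t=\beta_1rK_{t-1}+r\langle\mathbf g_t,\mathbf u_{t-1}\rangle+\frac{\|\mathbf g_t\|^2}{2h_t}.$$
Young's inequality gives $\|\mathbf u_{t-1}\|\|\mathbf g_t\|\le K_{t-1}/2+\|\mathbf g_t\|^2/h_{t-1}$. Hence $\|\mathbf u_{t-1}\|\|\mathbf g_t\|\le K_{t-1}/2+R_t$, and
$$\begin{aligned}
K_t-K_{t-1}-\langle\mathbf g_t,\mathbf u_{t-1}\rangle
&\le(1-r)\Big(R_t-\frac{K_{t-1}}2\Big)+\frac{\|\mathbf g_t\|^2}{2h_t}\\
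&\le-\frac{D_{t-1}}{16}+R_t+\frac{\|\mathbf g_t\|^2}{2h_t}.
\end{aligned}$$
If $J_t=0$, then $h_t\le4h_{t-1}$, so $R_t\le4\|\mathbf g_t\|^2/h_t$. Finally, $h_t\ge A_ty_t$. $\square$

**Proof of Theorem 5.2.** Sum Lemma 5.1 over $t\le S$. The event $\{t\le S\}$ is determined before $\rho_{t-1}$ is drawn, so (1) and unbiasedness give
$$\mathbb E\sum_{t\le S}\langle\mathbf g_t,\mathbf u_{t-1}\rangle=\frac{F(\mathbf x_1)-\mathbb EF(\mathbf x_S)}{\eta}\le\frac\Delta\eta .$$
Since $1/A_t$ decreases, summation by parts with (7) and (4) gives
$$\mathbb E\sum_{t\le T}\frac{\|\mathbf g_t\|^2}{A_ty_t}\le3M\sum_{t\le T}\frac1{A_t}\le12\theta^2MT .$$
It remains to bound $\mathbb E\sum_{t\le S}J_tR_t$. We split the rounds into three classes.

*Part 1: $t\le n_0$.* At a spike, $y_t>2y_{t-1}$, so $V_t\ge4V_{t-1}$. Therefore, at every round,
$$J_t\|\mathbf g_t\|\le2\big(\sqrt{V_t}-\sqrt{\beta_2V_{t-1}}\big).$$
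Summing gives $\sum_{t\le n_0}J_t\|\mathbf g_t\|\le2\sqrt{V_{n_0}}+2\gamma\sum_{t<n_0}\sqrt{V_t}$.

Write $B=B_{n_0}$. For $t\le n_0$, we have $\mathbb E\sqrt{V_t}\le M\sqrt B$, and (6) gives $\|\mathbf u_{t-1}\|\le1+\theta\sqrt B$. This class contributes at most
$$2M(\sqrt B+\theta B)(1+\gamma n_0).$$
From $B\le\min\{n_0,1/\gamma\}$,
$$B(1+\gamma n_0)\le2n_0,\qquad \sqrt B(1+\gamma n_0)\le\sqrt{n_0}+\sqrt\gamma\,n_0\le2\theta n_0 .$$
The contribution is thus at most $8M\theta n_0\lesssim M\ell/\theta\le\theta^2MT$.

*Part 2: $n_0<t\le S$ and $s_{t-1}\le\epsilon$.* Here $t-1\in Q\cap[S-1]$, so there are at most $\gamma^2T$ such rounds. Membership in this class is known before $\mathbf g_t$ is drawn. By (6), $\mathbb E_tR_t\le M\gamma^{-1/2}$. The contribution is at most $\gamma^{3/2}MT\le\theta^2MT$.

*Part 3: $n_0<t\le S$ and $s_{t-1}>\epsilon$.* Set $\Lambda=M\theta^{-2/q}$ and $W=M^2\theta^{2-4/q}$. By (3), $1/A_{t-1}\le2\theta^2$. Hence
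$$J_tR_t\le\frac{2WJ_t}{s_{t-1}}+\|\mathbf u_{t-1}\|\,J_t\|\mathbf g_t\|\mathbf 1\{\|\mathbf g_t\|>\Lambda\}.$$
Conditional Cauchy–Schwarz gives
$$\Big(\mathbb E_t\big[J_t\|\mathbf g_t\|\mathbf 1\{\|\mathbf g_t\|>\Lambda\}\big]\Big)^2\le M^q\Lambda^{2-q}\,\mathbb E_tJ_t=W\,\mathbb E_tJ_t .$$
Using $\|\mathbf u_{t-1}\|x\le D_{t-1}/32+8x^2/s_{t-1}$, we find
$$\mathbb E_t[J_tR_t]\le\frac{D_{t-1}}{32}+\frac{10W\,\mathbb E_tJ_t}{s_{t-1}}. \tag{12}$$

To sum the last term, let $\psi_t=1/\max\{s_t,\epsilon\}$. For $t\ge2$, we have $s_t\ge(1-1/B_t)s_{t-1}$, which implies $\psi_t-\psi_{t-1}\le\psi_t/B_t\le1/(\epsilon B_t)$. At a spike with $s_{t-1}>\epsilon$, we have $\psi_{t-1}-\psi_t\ge1/(2s_{t-1})$. Telescoping and (4) give, on every run,
$$\sum_{t=2}^T\frac{J_t\mathbf 1\{s_{t-1}>\epsilon\}}{s_{t-1}}\le\frac2\epsilon\sum_{t\le T}\frac1{B_t}\le\frac{8\theta^{1+4/q}T}{\epsilon}.$$
By (12), this class contributes at most $\frac1{32}\mathbb E\sum_{t<S}D_t+80\theta^2MT$.

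Add the three contributions and absorb the dissipation term into the left side of the summed energy inequality. This proves the theorem. $\square$

### A.4 PROOFS FOR SECTION 6

**Proof of Theorem 6.1.** For the set $I$ chosen by Algorithm 2, let
$$Z=\Big\|\frac1{|I|}\sum_{j\in I}\nabla F(\mathbf x_j)\Big\|.$$
The iterates indexed by $I$ include $\mathbf x_\tau$, have mean $\bar{\mathbf x}$, and have diameter at most $\delta$. Hence
$$\|\nabla F(\mathbf x_\tau)\|_\delta\le Z,\qquad \|\nabla F(\bar{\mathbf x})\|^{[\lambda]}\le Z+\lambda\delta^2 .$$
It suffices to show $\mathbb EZ\lesssim\epsilon$.

Take $S$ from Theorem 5.2. The assumption on $T$ gives $\Delta/\eta\le\theta^2MT$, so $\mathcal D_S\lesssim\theta^2MT$. If $|Q|\le\gamma^2T$, then $S=T$ and each segment $I$ is chosen with probability $|I|/T$. By Theorem 4.4,
$$\mathbb E\big[Z\mathbf 1\{|Q|\le\gamma^2T\}\big]\le\frac1T\,\mathbb E\sum_{I\in\Pi_S}\Big\|\sum_{t\in I}\nabla F(\mathbf x_t)\Big\|\lesssim\epsilon .$$

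If $|Q|>\gamma^2T$, the mean of $Z$ given the run is $|Q|^{-1}\sum_{t\in Q}N_t$. Since $N_t\le M$, Lemma 4.3 gives
$$\mathbb E\big[Z\mathbf 1\{|Q|>\gamma^2T\}\big]\le5\epsilon+\frac M{\gamma^2T}\sum_{t\le T}\mathbb P(t\in Q,\ N_t>5\epsilon)\lesssim\epsilon+M\gamma\lesssim\epsilon .$$
Adding the two cases finishes the proof. $\square$

## B SHORT SECOND-MOMENT MEMORY KEEPS ADAM IN ORBIT

We prove Theorem 6.3. All limits are as $\theta\to0$, and constants in $O(\cdot)$ may depend on $q,r,H,N$.

### B.1 SETUP AND NOTATION

Put
$$L=\ln(1/\theta),\quad n=\lceil L^2/\gamma\rceil,\quad p=\gamma/L^4,\quad b=\tfrac12p^{1-1/q},\quad \mu=H\theta .$$
The conditions on $r$ give $r<3$ and $r(2-2/q)<3$. For small $\theta$, therefore,
$$\theta^3\le b\le\mu,\qquad \theta^3/b^2\to0,\qquad np\to0,\qquad n\theta^3\to0,\qquad \alpha n\ge L^2 .$$

Let $\chi(\mathbf x)=\sqrt{1+\|\mathbf x\|^2}$, $F=\mu\chi$, and $\mathbf x_1=0$. Let $\mathbf e(\mathbf x)=\mathbf x/\|\mathbf x\|$, with $\mathbf e(0)$ any fixed unit vector. Write $\perp$ for counterclockwise rotation by a right angle. The oracle is
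$$\mathbf g=\nabla F(\mathbf x)+2\mu\zeta\,\mathbf e(\mathbf x)+b(1-\xi/p)\,\mathbf e(\mathbf x)^\perp ,$$
where $\zeta$ is a uniform sign and $\xi\sim\mathrm{Bernoulli}(p)$ is independent of it.

This oracle is unbiased, and its $L^q$ norm is at most $3\mu+b+\frac12\le1$. Its radial component has magnitude at least $\mu$, so $s_t\ge\mu>\epsilon$ and no round is quiet. Always $\|\mathbf g\|\le\theta^{-2}$, and $\|\mathbf g\|\le4\mu$ when $\xi=0$.

Write $\mathbf m_t=\alpha\mathbf P_t$. The update is
$$\mathbf x_{t+1}=\mathbf x_t-\rho_tk_t\mathbf m_t,\qquad k_t=\frac{\theta}{(1-\beta_1^t)s_t}.$$

Fix an epoch $\{t_0+1,\dots,t_0+4n\}\subseteq[T]$, and condition on $\xi_t=0$ throughout it. This event has probability $1-o(1)$ and is independent of all the $\rho_t$. Since $\beta_1^n\le\beta_2^n\le e^{-L^2}$, for $t_0+n\le t\le t_0+4n$ we have
$$\mu\le s_t\le5\mu,\qquad \|\mathbf m_t\|\le5\mu,\qquad \frac1{5H}\le k_t\le\frac2H. \tag{13}$$
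Set $t_1=t_0+2n$ and $\mathcal W=\{t_1+1,\dots,t_1+n\}$. Call round $t$ *slow* if $\|\mathbf m_t\|\le b/16$, and *fast* otherwise.

### B.2 PART I: FEW ROUNDS ARE SLOW

Consider the angular momentum $\Omega_t=\det(\mathbf x_t,\mathbf m_t)$, with $\Omega_0=0$. The step is parallel to $\mathbf m_t$, so also $\Omega_t=\det(\mathbf x_{t+1},\mathbf m_t)$. Within the epoch,
$$\Omega_{t+1}=\beta_1\Omega_t+\alpha b\|\mathbf x_{t+1}\|. \tag{14}$$

We have $\|\mathbf u_t\|\le\theta^{-2}/\mu$. By Markov's inequality, $\sum_{t\le T}\rho_t\le T/\theta$ with probability $1-o(1)$. On that event, $|\Omega_t|\le\theta^{-O(1)}$ for every $t\le T$.

Since $\|\mathbf g_{t_1}\|\ge\mu$, one of $\mathbf m_{t_1-1},\mathbf m_{t_1}$ has norm at least $\alpha\mu/2$. With probability $1-o(1)$, both $\rho_{t_1-1}$ and $\rho_{t_1}$ are at least $\theta$. By (13), one of $\mathbf x_{t_1-1},\mathbf x_{t_1},\mathbf x_{t_1+1}$ then has norm at least $\theta^4/20$. On these events, unrolling (14) from $t_0$ gives
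$$\Omega_{t_1+1}\ge\beta_1^2\alpha b\,\theta^4/20-e^{-2L^2}\theta^{-O(1)}\ge\theta^{10}.$$

Thus $\Omega_t>0$ on $\mathcal W$. Using $\|\mathbf x_{t+1}\|\ge\Omega_t/\|\mathbf m_t\|$ in (14),
$$\ln\frac{\Omega_{t+1}}{\Omega_t}\ge\ln\Big(1-\alpha+\frac{\alpha b}{\|\mathbf m_t\|}\Big)\ge-2\alpha+16\alpha\,\mathbf 1\{t\text{ is slow}\}.$$
The left side sums over $\mathcal W$ to at most $O(L)=o(\alpha n)$. With probability $1-o(1)$, there are therefore at most $n/8+o(n)$ slow rounds in $\mathcal W$.

### B.3 PART II: FAST ROUNDS ARE RARELY NEAR THE MINIMIZER

We use the classical virial argument with $\Psi_t=\langle\nabla\chi(\mathbf x_t),\mathbf m_t\rangle$. In the range of (13), $|\Psi_t|\le5\mu$. For $t\in\mathcal W$, we have $\|\mathbf m_{t+1}-\mathbf m_t\|\le9\alpha\mu$, so
$$\Psi_{t+1}-\Psi_t\le\langle\nabla\chi(\mathbf x_{t+1})-\nabla\chi(\mathbf x_t),\mathbf m_t\rangle+9\alpha\mu .$$

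The inner product is nonpositive by convexity. If $\|\mathbf x_t\|\le2$ and $\rho_t\in[1,2]$, the step has length at most $20\theta\le1$. It stays in the ball of radius $3$, where $\nabla^2\chi\succeq10^{-3/2}\mathrm{Id}$. In that case the inner product is at most $-10^{-3/2}\|\mathbf m_t\|^2/(5H)$.

Since $\rho_t$ is independent of $(\mathbf x_t,\mathbf m_t)$, telescoping yields
$$\mathbb E\sum_{t\in\mathcal W}\|\mathbf m_t\|^2\mathbf 1\{\|\mathbf x_t\|\le2\}=O(\mu+n\alpha\mu)=O(n\theta^3).$$
The expected number of fast rounds in $\mathcal W$ with $\|\mathbf x_t\|\le2$ is thus $O(n\theta^3/b^2)=o(n)$.

### B.4 CONCLUSION

Combine Parts I and II and remove the conditioning. For small $\theta$, each epoch contains in expectation at least $n/2$ rounds with $\|\mathbf x_t\|>2$. There are at least $T/(8n)$ disjoint epochs. As no round is quiet, $\tau$ is uniform, so
$$\mathbb P(\|\mathbf x_\tau\|>2)\ge1/16 .$$

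Finally, let $\|\mathbf x\|>2$ and $\|\mathbf w-\mathbf x\|\le1$. Then $a=\langle\mathbf w,\mathbf e(\mathbf x)\rangle\ge1$ and $\|\mathbf w\|^2\le a^2+1$. Hence
$$\langle\nabla F(\mathbf w),\mathbf e(\mathbf x)\rangle\ge\frac{\mu a}{\sqrt{a^2+2}}\ge\frac\mu2 .$$
The same bound holds for convex combinations, so $\|\nabla F(\mathbf x)\|_\delta\ge\mu/2$ at $\delta=1$. Therefore $\mathbb E\|\nabla F(\mathbf x_\tau)\|_\delta\ge\mu/32=H\epsilon/32$. $\square$
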